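# Audited Dichotomous Search: Instance-Wise Regret Bounds for Threshold Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the threshold estimation problem, an agent makes $T$ Bernoulli evaluations of an unknown nondecreasing psychometric function $\Psi$ and must return a stimulus at which $\Psi$ is close to a target. Under a Hölder assumption, Dichotomous Optimistic Search (DOS) has simple regret $O(\sqrt{(\log T)^2\log\log T/T})$, and noisy binary search gives $O(\sqrt{\log T/T})$ when the smoothness is known. We go beyond these worst-case rates and determine the difficulty of each individual $\Psi$. It is given by an explicit integral, in which only the steeper side of $\Psi$ counts at each scale. Our algorithm, Audited Dichotomous Search (ADS), has no tuning parameter. On every Hölder function it matches an oracle that knows $\Psi$ up to a bounded distortion of the stimulus axis, within constant factors in budget and regret and an additive $O(\sqrt{\log\log T/T})$. With no smoothness assumption, the additive term is $O(\sqrt{\log T/T})$. We prove that neither term can be reduced. On the usual psychometric functions, the regret of ADS is $O(1/\sqrt T)$.

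## 1. Introduction

A psychometric experiment looks for the intensity at which an observer detects a stimulus with a prescribed probability $\mu_*$. The detection probability $\Psi(s)$ grows with the intensity $s$, but its shape is rarely known, and each trial yields a single yes or no. After $T$ adaptively chosen trials, the experimenter returns an intensity $\hat s$ and incurs the simple regret $\mathcal R_T=|\Psi(\hat s)-\mu_*|$.

Audiffren (2021) cast this task as a bandit problem and proposed the model-free algorithm DOS. The main theorem of that paper states that, if $\Psi$ is Hölder continuous at the threshold $s_*$ with constant $\nu$, then

$$\mathbb E(\mathcal R_T)\le(3+\nu)\sqrt{\frac{(\log T)^2\log\log T}{T}}.\tag{1}$$

When the smoothness is known, noisy binary search on a grid improves this to the worst-case optimal order $\sqrt{\log T/T}$ (Karp & Kleinberg, 2007; Cheshire et al., 2020). Both bounds charge every bisection step as if the signal were as weak as the final accuracy. They do not say what a given $\Psi$ costs.

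This paper answers that question. Let $w(\varepsilon)$ be the length of the set of stimuli with regret at most $\varepsilon$. Let $\omega(r)$ be the *larger* of the two increments of $\Psi$ at distance $r$ from $s_*$. The relevant quantity is

$$H(\varepsilon)=\int_{w(\varepsilon)}^1\frac{dr}{r\,\omega(r)^2}.$$

First, we introduce ADS, which knows only $\mu_*$ and $T$. For every $\Psi$, its expected regret is at most $9\varepsilon$ once $T$ exceeds a universal constant times $H(\varepsilon)+\Lambda(\varepsilon)/\varepsilon^2$. Here $\Lambda(\varepsilon)$ is at most of order $\log\log(1/w(\varepsilon))$ (Theorem 1). In particular, ADS attains the following three rates simultaneously, and none of them can be improved in general.

| Condition on $\Psi$ | Regret of ADS |
|---|---|
| Hölder at $s_*$ (the setting of (1)) | $O(\sqrt{\log T/T})$ |
| Hölder at $s_*$, in a scale-invariant sense | $O(\sqrt{\log\log T/T})$ |
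| $w(2\varepsilon)=O(w(\varepsilon))$ | $O(1/\sqrt T)$ |

Second, we show that $H$ is the right complexity for every function. An oracle that knows $\Psi$ up to a bi-Lipschitz change of the stimulus axis has sample complexity of order $H(\varepsilon)$, up to an additive $\varepsilon^{-2}$ and a boundary term (Theorem 2).

Third, we find the exact order of the worst-case price of not knowing $\Psi$. It is $\sqrt{\log\log T/T}$ for Hölder functions and $\sqrt{\log T/T}$ for arbitrary ones (Corollary 2 and Theorem 3).

## 2. The Threshold Estimation Problem

**Notation.** The function $\Psi:[0,1]\to[0,1]$ is continuous and nondecreasing, with $\Psi(0)<\mu_*<\Psi(1)$. We fix a point $s_*$ with $\Psi(s_*)=\mu_*$. Pulling the arm $s$ returns an independent Bernoulli variable of mean $\Psi(s)$. The agent may randomize, makes at most $T$ pulls, and returns $\hat s$. We write

$$v=\mu_*(1-\mu_*),\qquad\kappa=\min(\mu_*,1-\mu_*),\qquad d=\min(s_*,1-s_*).$$

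The letter $C$ denotes universal constants that may change from line to line, $|J|$ is the length of an interval $J$, and $\log_+=\max(\log,0)$.

Let $f=\Psi-\mu_*$ on $[0,1]$. For the analysis only, set $f=-1$ on $(-\infty,0)$ and $f=1$ on $(1,\infty)$. Define

$$W(\varepsilon)=\{s\in[0,1]:|f(s)|\le\varepsilon\},\quad w(\varepsilon)=|W(\varepsilon)|,\quad\omega(r)=\max\{-f(s_*-r),\,f(s_*+r)\}.$$

For $\varepsilon>0$, the set $W(\varepsilon)$ is an interval of positive length that contains $s_*$. Hence

$$\varepsilon<1\ \text{ and }\ r>w(\varepsilon)\quad\Longrightarrow\quad\omega(r)>\varepsilon.\tag{2}$$

For integers $k$ we abbreviate $\Delta_k=2^{-k}$, $W_k=W(\Delta_k)$ and $w_k=w(\Delta_k)$.

**Definition 1 (Complexity).** For $\varepsilon>0$, let $D(\varepsilon)=\log(1/w(\varepsilon))$ and

$$H(\varepsilon)=\int_{w(\varepsilon)}^1\frac{dr}{r\,\omega(r)^2},\qquad\Lambda(\varepsilon)=\sum_{j\ge0}4^{-j}\log\left(e+\log\frac{w(2^j\varepsilon)}{w(\varepsilon)}\right).$$

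From (2), $\omega\le1$ and $w\le1$, we get

$$D(\varepsilon)\le H(\varepsilon)\le D(\varepsilon)/\varepsilon^2,\qquad1\le\Lambda(\varepsilon)\le\tfrac43\log(e+D(\varepsilon)).\tag{3}$$

Our main bound needs no smoothness. The following assumption, under which (1) is stated, serves for comparison.

**Assumption 1.** There are $\nu>0$ and $\rho\in(0,1)$ such that $|\Psi(s)-\mu_*|\le\nu\rho^h$ whenever $h>0$ and $|s-s_*|\le2^{-h}$. We write $\alpha=\log_2(1/\rho)$.

**Lemma 1.** *Let $0<\varepsilon<1$.*

*(a) Under Assumption 1, $D(\varepsilon)\le\log2+\alpha^{-1}\log_+(\nu/\varepsilon)$.*

*(b) Suppose that $\omega(r)\le A(r/R)^\alpha\omega(R)$ for all $0<r\le R\le1$, with $\alpha>0$. Then $H(\varepsilon)\le A^2/(2\alpha\varepsilon^2)$, and Assumption 1 holds with $\nu=A$ and $\rho=2^{-\alpha}$.*

*(c) Suppose that $w(2u)\le Aw(u)$ for all $u>0$. Then $\varepsilon^2H(\varepsilon)+\Lambda(\varepsilon)\le C(1+\log A)$.*

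*Proof.* (a) If $h$ is the least positive integer with $\nu\rho^h\le\varepsilon$, then $w(\varepsilon)\ge2^{-h}$.

(b) Letting $r\downarrow w(\varepsilon)$ and using (2) gives $\omega(R)\ge(\varepsilon/A)(R/w(\varepsilon))^\alpha$ for $w(\varepsilon)<R\le1$. Integrating gives the bound on $H$. Taking $R=1$ gives the second claim.

(c) By (2), the range $w(2^j\varepsilon)<r\le w(2^{j+1}\varepsilon)$ contributes at most $4^{-j}\varepsilon^{-2}\log A$ to $H(\varepsilon)$. Also $\Lambda(\varepsilon)\le\sum_j4^{-j}\log(e+j\log A)$. ∎

**Relation with an informed agent.** An agent who knows $\Psi$ exactly needs no pulls, so a benchmark for a single function must leave something unknown. We leave the calibration of the stimulus axis unknown.

**Definition 2 (Local minimax regret).** Let $\Phi$ be the set of increasing bijections of $[0,1]$ whose difference quotients all lie in $[1/2,2]$. Set

$$\mathcal R_T^*(\Psi)=\inf_{\text{agents}}\ \sup_{\phi\in\Phi}\ \mathbb E_{\Psi\circ\phi}(\mathcal R_T).$$

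The agent in the infimum may depend on $\Psi$. Its pulls and its regret refer to $\Psi\circ\phi$.

## 3. Related Works

**Threshold Estimation in Psychophysics.** Staircase rules (Levitt, 1971) and parametric Bayesian procedures (Kontsevich & Tyler, 1999) are the standard adaptive methods. DOS supplies the model-free guarantee (1). Audiffren (2023) announces a faster rate for a successor, ZOOM. Only the abstract of that work was available to us, but the lower bounds of Section 4.2 apply to every agent.

**Noisy Binary Search.** This problem goes back to Burnashev & Zigangirov (1974). For $n$ coins with monotone biases, Karp & Kleinberg (2007) showed that $\Theta(\varepsilon^{-2}\log n)$ flips are needed to locate a crossing at accuracy $\varepsilon$. Gretta & Price (2024) obtained the sharp constant and an additive dependence on the confidence. Their theorem is our basic subroutine.

The closest regret bound is that of Cheshire et al. (2020). They prove the minimax rate $\sqrt{\log n/T}$ for $n$ monotone arms and deduce $\sqrt{\log T/T}$ for Hölder functions. Foster et al. (2019) give a related logarithmic lower bound for finding a point where a monotone derivative is small. We therefore do not claim the order $\sqrt{\log T/T}$ as new. On a grid of mesh $w(\varepsilon)$, these methods have a guarantee of order $D(\varepsilon)/\varepsilon^2$ pulls, which is the upper estimate of $H$ in (3). Section 5 shows that the resulting regret bound can exceed ours by a power of $T$. The gap-dependent bounds of Cheshire et al. (2021) concern the probability of misclassifying one of finitely many arms.

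**Other related works.** Stochastic approximation attains the rate $1/\sqrt T$ asymptotically when $\Psi$ is smooth with positive slope (Robbins & Monro, 1951; Polyak & Juditsky, 1992). Yu et al. (2025) combine bisection with sequential tests to estimate a root under several types of local behavior. Zhu et al. (2016) introduced a two-point local minimax benchmark for stochastic convex optimization and matched it in one dimension up to logarithmic factors. Those factors are what is at stake here, so Definition 2 uses a larger neighborhood.

Several ingredients of ADS have precedents. Rechecking earlier decisions is the backtracking idea of Feige et al. (1994), and nested checks of increasing strength appear in interactive coding (Schulman, 1992). Searching over scales follows Bentley & Yao (1976). Carpentier et al. (2026) use geometric grids, and confidence levels tied to $T\Delta^2$, to remove logarithms in one-dimensional convex optimization. Our lower bounds use the methods of Assouad, Fano and Le Cam.

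## 4. Contributions

We first describe ADS and bound its regret, then turn to optimality. The proofs not given in this section are in Appendix A.

### 4.1. ADS

**ADS strategy.** The algorithm works in stages. Stage $k$ shrinks an interval $J\supset W_k$ until a quarter of it is known to lie in $W_{k-1}$.

The difficulty is that $\Psi$ may be steep on one side of $s_*$ and nearly flat on the other. Certifying the sign of $f$ on the flat side is expensive, and $H$ does not pay for doing so at every scale. ADS therefore follows the steep side with cheap comparisons, and treats a weak response as if it came from the other side of $s_*$. This guess may be wrong, so it is audited by more accurate comparisons. Each increase in accuracy multiplies the price of a comparison by four and halves the frequency of the audits.

**ADS noisy comparisons.** A *grid* is a finite set $S=\{x_0<\dots<x_n\}\subset[0,1]$ with $n\ge1$. Its *cells* are the intervals $[x_i,x_{i+1}]$.

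**Lemma 2.** *For each integer $m\ge0$ and each $\delta\in(0,1/2)$, there are procedures $\mathrm{Loc}_m^\pm(S,\delta)$ that use at most $C4^m\log((n+1)/\delta)$ pulls and return a cell $[x_i,x_{i+1}]$. With probability at least $1-\delta$, the call is correct in the following sense:*

$$\begin{aligned}\mathrm{Loc}_m^-:&\quad\big(i=0\text{ or }f(x_i)<-\Delta_m\big)\ \text{ and }\ \big(i+1=n\text{ or }f(x_{i+1})>-2\Delta_m\big),\\ \mathrm{Loc}_m^+:&\quad\big(i=0\text{ or }f(x_i)<2\Delta_m\big)\ \text{ and }\ \big(i+1=n\text{ or }f(x_{i+1})>\Delta_m\big).\end{aligned}$$

*Proof.* We use Theorem 1.1 of Gretta & Price (2024) with target $1/2$. Take coins with unknown biases $p_0\le\dots\le p_n$, where $p_0\le1/2\le p_n$, and let $\zeta\in(0,1/4)$. Their algorithm makes at most $C\zeta^{-2}\log((n+1)/\delta)$ flips. With probability at least $1-\delta$, it returns an $i$ such that $[p_i,p_{i+1}]$ meets $(1/2-\zeta,1/2+\zeta)$.

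Set $p_0=0$, $p_n=1$ and $\zeta=\Delta_m/10$. To flip a coin $0<i<n$, pull $x_i$, observe $Y$, and report heads with probability $\frac12+\frac15(Y-\mu_*+\frac32\Delta_m)\in[0,1]$. This gives $\mathrm{Loc}_m^-$. The procedure $\mathrm{Loc}_m^+$ is its mirror image, obtained by replacing $f(s)$ with $-f(1-s)$. ∎

**Audited descent.** Algorithm 1 acts on an interval $J$ and a level $l$, which is the accuracy currently used for bisection. It returns a subinterval of $J$ and a level in $[l,m]$.

> **Algorithm 1: $\mathrm{Descend}(m,J,l)$**, for $J=[a,b]$ and $0\le l\le m\le M$
>
> **Parameters:** integers $M,N\ge1$ and a resolution $\eta>0$. Put $\delta_m=e^{-N}4^{m-M}$.
>
> **If $l=m$ (refinement):** let $S$ be the uniform grid of $J$ with $2^{N2^{M-m}}$ cells. Return $(\mathrm{Loc}_m^-(S,\delta_m),\,m)$.
>
> **If $l<m$:**
> 1. $(J_1,l_1)\leftarrow\mathrm{Descend}(m-1,J,l)$.
> 2. $(J_2,l_2)\leftarrow\mathrm{Descend}(m-1,J_1,l_1)$. Write $J_2=[x,y]$.
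> 3. **(Audit.)** Let $S$ consist of $x$, $y$, $b$ and the points $y+2^j\eta\le b$ for $j=0,1,\dots$. Set $J_3\leftarrow\mathrm{Loc}_m^-(S,\delta_m)$.
> 4. If $J_3=J_2$, return $(J_2,l_2)$. Otherwise return $(J_3,m)$.

Given $k$, $N$ and $J$, set $M=k+1$ and $\eta=2^{-2^N}|J|$. Start from $(J,0)$ and apply $\mathrm{Descend}(M,\cdot,\cdot)$ three times in succession. The right endpoint of the final interval is the *left hint* $c^-$. The *right hint* $c^+$ is computed by the mirror-image procedure.

**Lemma 3.** *Computing $c^-$ takes at most $CN4^k$ pulls, and all its calls are correct with probability at least $1-6e^{-N}$. Suppose they are correct and $s_*\in J$. Let $r=\operatorname{dist}(c^-,W_k)$ and $g(u)=\max\{-f(s_*-u),\Delta_{k+1}\}$. Then*

$$r\le\eta\qquad\text{or}\qquad\int_r^{|J|}\frac{du}{u\,g(u)^2}\ge\frac{\log2}{4}\,N4^k.$$

*The same holds for $c^+$, with $f(s_*+u)$ in place of $-f(s_*-u)$.*

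Thus, until the resolution $\eta$ is reached, a constant fraction of the pulls is converted into progress along a one-sided version of $H$. The reason is that an audit that changes the interval also raises the level, so each level can discard work only once.

**Stopping criterion.** The hints are used as centers of geometric grids. Let $N_k=\lceil\Delta_k\sqrt T\rceil$. The routine $\mathrm{Test}_k(z)$ pulls $z$ exactly $4^kN_k$ times, and sets $\hat s\leftarrow z$ if the empirical mean is within $3\Delta_k$ of $\mu_*$.

> **Algorithm 2: ADS**
>
> **Parameters:** $\mu_*$ and $T$. **Initialization:** $J\leftarrow[0,1]$, $\hat s\leftarrow1/2$.
>
> **For** each stage $k=1,2,\dots$, set $N\leftarrow N_k$ and repeat the following *round*.
> 1. Set $\eta\leftarrow2^{-2^N}|J|$ and compute the hints $c^-,c^+$ for $(k,N,J)$.
> 2. Let $S$ consist of the endpoints of $J$ and all points of $J$ of the form $c$ or $c\pm(5/4)^j\eta$, with $c\in\{c^-,c^+\}$ and $j=0,1,\dots$.
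> 3. Set $[a',a'']\leftarrow\mathrm{Loc}_k^-(S,e^{-N})$ and $[b'',b']\leftarrow\mathrm{Loc}_k^+(S,e^{-N})$. If $a'\ge b'$, halt.
> 4. Set $J\leftarrow[a',b']$. If $b''-a''\ge|J|/4$, run $\mathrm{Test}_k(a'')$ and end the stage. Otherwise set $N\leftarrow2N$.
>
> **Output:** the current $\hat s$, upon halting or when a $(T+1)$-th pull is requested.

In the next two statements, ADS is run without the limit of $T$ pulls.

**Lemma 4.** *Suppose a round of stage $k$ starts with $J\supset W_k$ and both calls of step 3 are correct. Then $J'=[a',b']$ contains $W_k$. If the round ends the stage, then $a''\in W_{k-1}$ and $|J'|\le4w_{k-1}$. Otherwise, for each $c\in\{c^-,c^+\}$,*

$$|J'|\le10\max\{\eta,\operatorname{dist}(c,W_k)\}.$$

Since $|J'|\ge w_k$, Lemmas 3 and 4 force the stage to end once $N$ is large enough.

**Proposition 1.** *If all calls of stages $1,\dots,k$ are correct, then stage $k$ ends by testing a point of $W_{k-1}$, and its number of pulls is at most*

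$$C\left(2^k\sqrt T+\int_{w_k}^{w_{k-2}}\frac{dr}{r\,\omega(r)^2}+4^k\log\Big(e+\log\frac{w_{k-2}}{w_k}\Big)\right).$$

**ADS final output.** Late stages are run at low confidence, and the tests keep their errors from spoiling the output. Summing Proposition 1 over the stages gives the main result.

**Theorem 1 (Upper bound on simple regret).** *There is a universal constant $C_0$ such that, for every $\Psi$, every $T$ and every $\varepsilon>0$, ADS satisfies*

$$T\ge C_0\left(H(\varepsilon)+\frac{\Lambda(\varepsilon)}{\varepsilon^2}\right)\quad\Longrightarrow\quad\mathbb E(\mathcal R_T)\le9\varepsilon.$$

*Under the same condition, $\mathbb P(\mathcal R_T>u)\le Ce^{-u\sqrt T/8}$ for all $u\ge8\varepsilon$.*

**Corollary 1.** *Under conditions (a), (b) and (c) of Lemma 1 respectively, and for every $T\ge1$, the expected regret of ADS is at most*

$$C\sqrt{\frac{1+\alpha^{-1}\log_+(\nu\sqrt T)}{T}},\qquad C\sqrt{\frac{A^2/\alpha+\log\big(e+\alpha^{-1}\log_+(A\sqrt T)\big)}{T}},\qquad C\sqrt{\frac{1+\log A}{T}}.$$

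*Proof.* Let $\varepsilon\ge T^{-1/2}$ be a large universal multiple of the square root in question. We may assume $\varepsilon<1$. By Lemma 1 and (3), $\varepsilon^2H(\varepsilon)+\Lambda(\varepsilon)$ is at most a universal multiple of the numerator under that root, so Theorem 1 applies. ∎

**Comparison with the DOS regret bound.** For fixed $(\nu,\rho)$, the first bound improves (1) by a factor of order $\sqrt{\log T\log\log T}$. It depends on $\rho$, while (1) appears not to. However, the proof of (1) uses the condition $\log\log T>1/\log(1/\rho)$ (Audiffren, 2021, Proposition 1(A)), and Proposition 2 below shows that some restriction on $\rho$ is necessary. Under that condition, for fixed $\nu$ and uniformly in $\rho$, our bound is still smaller than (1) by a factor of order $\sqrt{\log T}$.

### 4.2. Optimality

**Comparison with the informed agent.** For $t>0$, define

$$\varepsilon_\Psi(t)=\inf\{\varepsilon>0:H(\varepsilon)+\varepsilon^{-2}\le t\}.$$

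**Theorem 2 (Local minimax regret).** *There is a universal constant $C_1$ such that, for every $\Psi$ and every $T\ge\log(1/d)$,*

$$\varepsilon_\Psi(540\,T/v)\le\max\{4\mathcal R_T^*(\Psi),\,T^{-1/2}\}\qquad\text{and}\qquad\mathcal R_T^*(\Psi)\le9\,\varepsilon_\Psi(T/C_1).$$

So $H$ determines $\max\{\mathcal R_T^*(\Psi),T^{-1/2}\}$, up to constant factors in regret and budget. The lower bound hides one bit of the position of the threshold at each scale $r$, and shows that this bit costs order $\omega(r)^{-2}$ pulls.

**Corollary 2.** *For every $\Psi$ and every $T\ge\log(1/d)$, ADS with any budget $T'\ge CT/v$ satisfies*

$$\mathbb E(\mathcal R_{T'})\le36\,\mathcal R_T^*(\Psi)+9\sqrt{\lambda/T},\qquad\lambda=\log\big(e+\min\{D(T^{-1/2}),\,540T/v\}\big).$$

*For fixed $\mu_*$, we always have $\lambda\le\log T+O(1)$. Under Assumption 1 with fixed $(\nu,\rho)$, we have $\lambda\le\log\log T+O(1)$.*

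*Proof.* Take any $\varepsilon>\max\{4\mathcal R_T^*(\Psi),\sqrt{\lambda/T}\}$. Theorem 2 gives $H(\varepsilon)\le540T/v$. Since $D(\varepsilon)\le\min\{D(T^{-1/2}),H(\varepsilon)\}$, (3) gives $\Lambda(\varepsilon)/\varepsilon^2\le4T/3$. Now apply Theorem 1. The last claim follows from Lemma 1(a). ∎

**The price of adaptation.** The additive term in Corollary 2 is needed when a steep slope is followed by a plateau of unknown length. For $0<\gamma\le\kappa$, $0<\ell\le1/8$ and $L\ge2\gamma/\ell$, define the $L$-Lipschitz function

$$\Psi_{\gamma,\ell,L}(\tfrac12+x)=\mu_*+\begin{cases}-\min(\gamma+L|x|,\kappa)&x\le0,\\-\gamma&0\le x\le\ell,\\\gamma(2x/\ell-3)&\ell\le x\le2\ell,\\\gamma&x\ge2\ell.\end{cases}\tag{4}$$

An informed agent finds the foot of the slope cheaply, and knows that the threshold lies at a distance of order $\ell$ from it. Any other agent must learn the scale $\ell$ from a signal of size $\gamma$.

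**Theorem 3 (Price of adaptation).** *Fix $\mu_*$ and an integer $\beta\ge1$. For all large $T$, there are finite families $\mathcal F_1$ and $\mathcal F_2$ of functions of the form (4) with the following properties. Every member has $\mathcal R_T^*(\Psi)\le C/\sqrt T$. The members of $\mathcal F_1$ are $1$-Lipschitz. Every agent with budget $\beta T$ has*

$$\max_{\Psi\in\mathcal F_1}\mathbb E(\mathcal R_{\beta T})\ge\frac1{16}\sqrt{\frac{v\log\log T}{\beta T}},\qquad\max_{\Psi\in\mathcal F_2}\mathbb E(\mathcal R_{\beta T})\ge\frac1{16}\sqrt{\frac{v\log T}{\beta T}}.$$

Finally, the three rates of Corollary 1 are optimal.

**Proposition 2.** *Fix $\mu_*$. For all large $T$, the worst-case expected regret of any agent is at least a positive universal constant times:*

- *$\sqrt{v\log T/(\alpha T)}$ under condition (a), for any fixed $(\nu,\rho)$;*
- *$\sqrt{v\log\log T/T}$ under condition (b), with $\alpha=1$ and $A=4/\kappa$;*
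- *$\sqrt{\kappa/T}$ under condition (c), with $A=2$.*

*Under Assumption 1 with $\nu=1$ and unrestricted $\rho<1$, it is at least $\kappa/8$ for every $T>4/\kappa^2$.*

## 5. Examples

**Usual psychometric functions.** Suppose that $|f(s_*\pm r)|$ is of order $r^{k_\pm}$ as $r\to0$, for some $k_\pm>0$. Then $w(\varepsilon)$ is of order $\varepsilon^{1/\max(k_+,k_-)}$ for small $\varepsilon$. Condition (c) holds, so ADS has regret $O(1/\sqrt T)$. This covers all six Gaussian, Beta and Hölder test functions of Audiffren (2021).

**Very flat functions.** That paper also considers increments $e^{-1/r}$ on the right and $r^{2/5}$ on the left, as an example of positive near-optimality dimension. Here $w(\varepsilon)=1/\log(1/\varepsilon)+\varepsilon^{5/2}$ for small $\varepsilon$. Condition (c) holds again, and the regret is $O(1/\sqrt T)$.

**Strongly asymmetric functions.** In (4), take $\gamma=T^{-1/4}$, $\ell=2^{-\lfloor\sqrt T\rfloor}$ and $L=2/\ell$. For $\varepsilon<\gamma$ we have $D(\varepsilon)\ge\lfloor\sqrt T\rfloor\log2$. The binary search guarantee of $D(\varepsilon)/\varepsilon^2$ pulls therefore yields only a regret of order $T^{-1/4}$. The same would be true of $H$ if $\omega$ were the smaller of the two increments. In contrast, (3) and the estimate (8) below give $H(\varepsilon)=O(\varepsilon^{-2}+\sqrt T)$ and $\Lambda(\varepsilon)=O(\log T)$ for $T^{-1/2}\le\varepsilon<\gamma$. Hence ADS has regret $O(\sqrt{\log T/T})$.

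## 6. Discussion

The two sides of a psychometric function help in different ways. The steeper side sets the price of each bisection step, and the flatter side sets the scale at which the search may stop. The integral $H$ captures both effects, and ADS exploits both without prior knowledge.

The results have three limitations. The constants are large, and we make no claim about the small budgets of real experiments. We count pulls only, and do not analyze the time needed to handle the very large grids of Algorithm 1. Finally, Theorem 3 shows that the additive term is necessary in the worst case, but not that $\Lambda$ is necessary on each individual function.

## A. Technical Proofs

Every call to $\mathrm{Loc}$ and every test uses fresh pulls, so its guarantee holds conditionally on the past. In the lower bounds we use the inequality $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ for Bernoulli laws.

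### Proof of Lemma 3

**Cost and confidence.** The three applications of $\mathrm{Descend}(M,\cdot,\cdot)$ contain at most $3\cdot2^{M-m}$ invocations with first argument $m$. Each of these makes one call to $\mathrm{Loc}_m^-$. The total failure probability is thus at most $\sum_{m\le M}3\cdot2^{M-m}\delta_m\le6e^{-N}$.

A refinement at level $m$ costs at most $C4^mN2^{M-m}=CN2^M2^m$ pulls. The refinements are the leaves of three full binary recursion trees, and a leaf at level $m$ has depth $M-m$. So the numbers $2^m$ sum to $2^M$ over the leaves of each tree, and the refinements cost at most $CN4^M$ in total.

An audit grid has at most $2^N+4$ points. The audits therefore cost at most

$$C\sum_{m\le M}2^{M-m}4^m(N+M-m)\le CN4^M.$$

**An invariant.** From now on, assume all calls are correct. Say that $(J,l)$, with $J=[a,b]$ and $l\le m$, is *$m$-valid* if

1. $a\le s_*$;
2. $f(b)>-2\Delta_m$;
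3. $|J|\le\eta$ or $f(a-|J|)\ge-4\Delta_l$.

Put $\theta=N2^M(\log2)/16$.

*Claim. If $(J,l)$ is $m$-valid, then so is $(J',l')=\mathrm{Descend}(m,J,l)$. If moreover $s_*\in J'$ and $|J'|>\eta$, then*

$$\int_{|J'|}^{|J|}\frac{du}{u\,g(u)^2}\ge\theta\,\big(2^m-2^{l'+1}+2^{l+1}\big).\tag{5}$$

We argue by induction on $m$, writing $J'=[a',b']$.

*Case $l=m$, which includes $m=0$.* Either $a'=a$ or $f(a')<0$, so $a'\le s_*$. Either $b'=b$ or $f(b')>-2\Delta_m$, which gives property 2. Property 3 is inherited because $|J'|\le|J|$ and $a'-|J'|\ge a-|J|$.

Now suppose $|J'|>\eta$. For $u\le|J|$ we have $s_*-u\ge a-|J|$, so $g(u)\le4\Delta_m$. The integral is therefore at least

$$\frac{4^m}{16}\log\frac{|J|}{|J'|}=\frac{4^m}{16}\,N2^{M-m}\log2=\theta2^m.$$

This is (5), since $l'=l$.

*Case $l<m$.* The pair $(J,l)$ is also $(m-1)$-valid. By induction, so are $(J_1,l_1)$ and $(J_2,l_2)$. In particular,

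$$f(y)>-2\Delta_{m-1}=-4\Delta_m.$$

Suppose first that $J_3=J_2$. Then $y=b$ or $f(y)>-2\Delta_m$, so $(J_2,l_2)$ is $m$-valid. If $s_*\in J_2$ and $|J_2|>\eta$, the same holds for $J_1\supset J_2$. Adding the inequalities (5) for the two recursive calls gives (5) at level $m$.

Suppose next that $J_3\ne J_2$, so that $J'=J_3$ and $l'=m$. Since $a'$ is not the first grid point, $f(a')<0$, which gives property 1. Either $b'=b$ or $f(b')>-2\Delta_m$, which gives property 2. If $a'=y$, then $|J'|\le\eta$. Otherwise $a'=y+2^j\eta$ for some $j$, and $|J'|\le2^j\eta$, so $f(a'-|J'|)\ge f(y)>-4\Delta_m$. This gives property 3. The right side of (5) equals $\theta(2^{l+1}-2^m)\le0$, so (5) holds. The claim is proved.

**Conclusion.** The initial pair $(J,0)$ is $M$-valid, because $s_*\in J$ and $f\ge-1$. So the final pair, whose interval we write $J'=[a',c^-]$, is $M$-valid.

If $c^-<s_*$, then $-\Delta_k=-2\Delta_M<f(c^-)\le0$, and $r=0$. Otherwise $s_*\in J'$ and $r\le|J'|$. If $r>\eta$, then (5) applies to each of the three successive applications. The level terms telescope, and

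$$\int_r^{|J|}\frac{du}{u\,g(u)^2}\ge\theta\,(3\cdot2^M-2^{M+1})=\frac{\log2}{4}N4^k.\qquad∎$$

### Proof of Lemma 4

Either $a'$ is the left endpoint of $J$, or $f(a')<-\Delta_k$. In both cases $a'\le\min W_k$. Likewise $b'\ge\max W_k$. So $J'\supset W_k$, the algorithm does not halt, and both returned cells lie in $J'$.

If the stage ends, then $a''<b''$. Thus $a''$ is not the last grid point and $b''$ is not the first. This gives $f(a'')>-2\Delta_k$ and $f(b'')<2\Delta_k$. Hence $[a'',b'']\subset W_{k-1}$ and $|J'|\le4(b''-a'')\le4w_{k-1}$.

Otherwise, fix a hint $c$ and let $r=\operatorname{dist}(c,W_k)$. A cell of $S$ that contains a point $z$ has length at most $\max\{\eta,|z-c|/4\}$. Every $z\in J'$ satisfies $|z-c|\le r+|J'|$. Therefore

$$|J'|=(a''-a')+(b'-b'')+(b''-a'')\le2\eta+\frac{r+|J'|}2+\frac{|J'|}4.$$

This gives $|J'|\le8\eta+2r$. ∎

### Proof of Proposition 1

By Lemma 4 and induction on $k$, every round of stage $k$ starts with $J\supset W_k$ and $|J|\le4w_{k-2}$. For $k=1$ the length bound holds because $w_{-1}=1$.

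The interval $W_{k-2}$ extends at least $w_{k-2}/2$ to one side of $s_*$. By symmetry, assume it is the right side, and use the hint $c^-$ with $r$ and $g$ as in Lemma 3. For $u\le w_{k-2}/2$ we have $f(s_*+u)\le8\Delta_{k+1}$, and so $\omega(u)\le8g(u)$. Write

$$H_k=\int_{w_k}^{w_{k-2}}\frac{du}{u\,\omega(u)^2}.$$

Consider a round with parameter $N$ that does not end the stage. Lemma 4 gives $w_k\le10\max(\eta,r)$.

If $r\le\eta$, then $w_k\le40\cdot2^{-2^N}w_{k-2}$, so $N\le\log_2\log_2(40w_{k-2}/w_k)$.

If $r>\eta$, then $r\ge w_k/10$, and Lemma 3 gives

$$\frac{\log2}4N4^k\le\int_{w_k/10}^{4w_{k-2}}\frac{du}{u\,g(u)^2}\le4^{k+1}(\log10+\log8)+64H_k.$$

Here we used $g\ge\Delta_{k+1}$ on $[w_k/10,w_k]$ and on $[w_{k-2}/2,4w_{k-2}]$, and $g\ge\omega/8$ on the rest.

In both cases,

$$N\le\bar N:=C\left(4^{-k}H_k+\log\Big(e+\log\frac{w_{k-2}}{w_k}\Big)\right).$$

So the stage ends with $N\le\max(N_k,2\bar N)$, and Lemma 4 shows that the tested point lies in $W_{k-1}$.

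The grid of step 2 has at most $C2^N$ points, so a round costs at most $CN4^k$ pulls by Lemmas 2 and 3. Since $N$ doubles from round to round, the stage and its test cost at most $C4^k(N_k+\bar N)$. Finally, $4^kN_k\le2^k\sqrt T+4^k$. ∎

### Proof of Theorem 1

Since $\mathcal R_T\le1$, we may assume $\varepsilon<1/8$. Choose $K$ with $\varepsilon\le\Delta_K<2\varepsilon$. The hypothesis and $\Lambda\ge1$ give $\varepsilon\sqrt T\ge\sqrt{C_0}\ge1$.

**Budget.** We sum the three terms of Proposition 1 over $k\le K$.

- The first terms sum to at most $2\sqrt T/\varepsilon\le2T/\sqrt{C_0}$.
- The integrals sum to at most $2H(\varepsilon)$.
- With $j=K-k+3$, we have $w_{k-2}\le w(2^j\varepsilon)$, $w_k\ge w(\varepsilon)$ and $4^k\le64\cdot4^{-j}\varepsilon^{-2}$. So the last terms sum to at most $64\Lambda(\varepsilon)/\varepsilon^2$.

For $C_0$ large enough, the bounds of Proposition 1 for $k\le K$ therefore sum to at most $T$.

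**Confidence.** Fix $1\le k\le K$ and put $t=\Delta_k\sqrt T\ge1$. In the run without a limit on pulls, let $\mathcal E_k$ be the event that

- all calls of stages $1,\dots,k$ are correct, and
- in every test of a stage $j\ge k$, the empirical mean is within $\Delta_k$ of the true mean.

A round contains an incorrect call with probability at most $14e^{-N}$. Summing over rounds, stage $i$ contains one with probability at most $28e^{-N_i}$. Also $N_i\ge2^{k-i}t$ for every $i$. With Hoeffding's inequality for the tests, we get

$$\mathbb P(\mathcal E_k^c)\le28\sum_{i\le k}e^{-2^{k-i}t}+2\sum_{j\ge k}e^{-2^{j-k+1}t}\le Ce^{-t}.$$

On $\mathcal E_k$, stage $k$ finishes within the budget and tests a point of $W(2\Delta_k)$, which is accepted. Every point accepted at a stage $j\ge k$ has regret at most $3\Delta_j+\Delta_k\le4\Delta_k$. Hence

$$\mathbb P(\mathcal R_T>4\Delta_k)\le Ce^{-\Delta_k\sqrt T}.\tag{6}$$

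**Conclusion.** For $8\varepsilon\le u<1$, choose $k$ with $4\Delta_k\le u<8\Delta_k$. Then $3\le k\le K$, and (6) gives the stated tail bound. Integrating it gives $\mathbb E(\mathcal R_T)\le8\varepsilon+C/\sqrt T$, which is at most $9\varepsilon$ for $C_0$ large enough. ∎

### Proof of Theorem 2

**Lower bound.** Let $\varepsilon>\max\{4\mathcal R_T^*(\Psi),T^{-1/2}\}$. We prove that

$$H(\varepsilon)\le\log(1/d)+5\varepsilon^{-2}+533\,T/v.\tag{7}$$

Since $v\le1/4$, this implies $H(\varepsilon)+\varepsilon^{-2}\le540T/v$, as required.

If $\varepsilon\ge1$, then $H(\varepsilon)=0$. Otherwise, note that $\omega(r)=1$ for $r>d$. If $d<8w(\varepsilon)$, then (7) follows from this and (2). So assume $d\ge8w(\varepsilon)$. Put $r_i=8^{-i}d$, and let $n\ge1$ be the largest index with $r_n\ge w(\varepsilon)$.

*The alternatives.* For $\sigma\in\{-1,1\}^n$, define

$$z_0=s_*,\qquad z_i=z_{i-1}+2\sigma_ir_i,\qquad B_i=[z_i-r_i,\,z_i+r_i].$$

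These intervals are nested. Given $\sigma_1,\dots,\sigma_{i-1}$, the two possible intervals $B_i$ are disjoint.

Let $\phi_\sigma$ be the identity outside $B_0$, send $z_i\pm r_i$ to $s_*\pm r_i$ for $0\le i\le n$, and be linear in between. Its slopes are $1$, $7/9$ or $7/5$, so $\phi_\sigma\in\Phi$. The function $\Psi_\sigma=\Psi\circ\phi_\sigma$ has three properties.

- Outside $B_i$, it depends only on $\sigma_1,\dots,\sigma_i$.
- On $B_i$, it is within $\omega(r_i)$ of $\mu_*$.
- All its points with regret at most $\varepsilon$ lie in $B_n$.

Take an agent whose expected regret is at most $\varepsilon/4$ on every $\Psi_\sigma$, and draw $\sigma$ uniformly. By Markov's inequality, the event $G=\{\hat s\in B_n\}$ has probability at least $3/4$.

*Counting pulls.* Extend the sequence of pulled arms by repeating $\hat s$ forever, with no further responses. For $1\le i\le n$, let

$$m_i=\left\lceil\frac{v}{32\,\omega(r_{i-1})^2}\right\rceil.$$

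Consider the first $m_i$ terms of the sequence that lie in $B_{i-1}$, or all of them if there are fewer. Let $Y_i$ be the number of these that lie in $B_i$.

On $G$ there are $m_i$ such terms, and $m_i-Y_i$ of them are actual pulls in $B_{i-1}\setminus B_i$. These regions are disjoint for different $i$. Hence, on $G$ and trivially off $G$,

$$T\ge\sum_{i=1}^n(m_i\mathbf 1_G-Y_i).$$

To bound $\mathbb E Y_i$, consider the reference experiment in which the response probability is $\mu_*$ on $B_{i-1}$ and $\Psi_\sigma$ elsewhere. There, $\sigma_i$ is independent of the run given $\sigma_1,\dots,\sigma_{i-1}$. So $Y_i$ has mean at most $m_i/2$.

The variable $Y_i$ is determined by $\sigma$, the agent's random seed, and the responses received strictly before the $m_i$-th term in $B_{i-1}$ (all the responses, if there is no such term). At most $m_i-1$ of these responses come from $B_{i-1}$. By the chain rule, the relative entropy of the true law of these data with respect to the reference law is at most

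$$(m_i-1)\,\omega(r_{i-1})^2/v\le1/32.$$

Pinsker's inequality bounds the total variation distance by $1/8$. Thus $\mathbb EY_i\le5m_i/8$, and

$$T\ge\frac18\sum_{i=1}^nm_i\ge\frac v{256}\sum_{i=0}^{n-1}\omega(r_i)^{-2}.$$

On the other hand, $r_{n-1}<64w(\varepsilon)$. Splitting the integral at $r_0,\dots,r_{n-1}$ and using (2),

$$H(\varepsilon)\le\log(1/d)+\log8\sum_{i=1}^{n-1}\omega(r_i)^{-2}+\frac{\log64}{\varepsilon^2}.$$

Since $256\log8<533$ and $\log64<5$, this proves (7).

**Upper bound.** Let $T\ge C_1(H(\varepsilon)+\varepsilon^{-2})$. We build an agent that knows $\Psi$ and has expected regret at most $9\varepsilon$ on every $\Psi\circ\phi$. As before, assume $\varepsilon<1/8$ and choose $K$ with $\varepsilon\le\Delta_K<2\varepsilon$.

Extend $\phi$ by the identity outside $[0,1]$, and put $\tilde f=f\circ\phi$ and $\tilde s=\phi^{-1}(s_*)$. For $1\le k\le K$, the agent knows

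$$q_k=\max\big\{w(\varepsilon),\ \sup\{r\in[0,1]:\omega(r)\le2\Delta_k\}\big\}.$$

This sequence is nonincreasing, with $q_1=1$. For $k\ge2$, the definition and (2) give

$$\omega(2q_k)>2\Delta_k,\qquad q_k\le w_{k-1},\qquad\omega(r)\le4\Delta_k\ \text{ for }q_k<r<q_{k-1}.$$

Starting from $x_1=1/2$, the agent computes points $x_2,\dots,x_K$ that satisfy $|x_k-\tilde s|\le5q_k$ as long as all calls are correct.

At stage $k\ge2$, suppose that $f(s_*-2q_k)<-2\Delta_k$. If this fails, the mirror-image inequality holds and the agent proceeds symmetrically. Since the slopes of $\phi$ are at least $1/2$, we have $\tilde f(\tilde s-4q_k)<-2\Delta_k$.

The agent runs $\mathrm{Loc}_k^-$, with $\delta=e^{-N_k}$, on the uniform grid with $\lceil10q_{k-1}/q_k\rceil$ cells of

$$[x_{k-1}-5q_{k-1},\,x_{k-1}+5q_{k-1}]\cap[0,1].$$

This interval contains $\tilde s$. A correct call therefore returns $[a,b]$ with $a\le\tilde s$ and $\tilde f(b)>-2\Delta_k$. Hence $b>\tilde s-4q_k$. As $b-a\le q_k$, the point $x_k=a$ is within $5q_k$ of $\tilde s$.

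The agent then runs $\mathrm{Test}_k$ on each point $x_k+iw_{k-1}/2$ that lies in $[0,1]$, for integers $|i|\le11$. The interval $\phi^{-1}(W_{k-1})$ contains $\tilde s$ and has length at least $w_{k-1}/2$, while $|x_k-\tilde s|\le5w_{k-1}$. So it contains one of these at most 23 points.

The total number of pulls is at most

$$C\sum_{k=2}^K4^k\Big(\log\frac{q_{k-1}}{q_k}+N_k\Big)\le C\Big(H(\varepsilon)+\frac{\sqrt T}\varepsilon+\frac1{\varepsilon^2}\Big),$$

because $4^k\le16/\omega(r)^2$ on $(q_k,q_{k-1})$. This is at most $T$ for $C_1$ large enough.

The confidence argument in the proof of Theorem 1 now applies, with one call and at most 23 tests per stage. It gives (6) for $2\le k\le K$, and hence expected regret at most $9\varepsilon$. ∎

### Proof of Theorem 3

**Complexity of (4).** The threshold is $s_*=1/2+3\ell/2$, and $w(u)=u\ell/\gamma$ for $0<u<\gamma$. The modulus satisfies

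- $\omega(r)=2\gamma r/\ell$ for $r\le\ell/2$;
- $\omega(r)\ge\gamma$ for $r\ge\ell/2$;
- $\omega(r)\ge\min(Lr/2,\kappa)$ for $r\ge3\ell$.

Using $L\ell\ge2\gamma$, we obtain for $0<u<\gamma$

$$H(u)\le\frac1{8u^2}+\frac{\log6}{\gamma^2}+\frac2{9L^2\ell^2}+\frac{\log(1/\ell)}{\kappa^2}\le\frac2{u^2}+\frac{\log(1/\ell)}{\kappa^2}.\tag{8}$$

**The families.** Given $n$ and $L$, take the $n$ functions (4) with

$$\gamma=\sqrt{\frac{v\log n}{4\beta T}},\qquad\ell\in\{2^{-3},\dots,2^{-n-2}\}.$$

For $\mathcal F_1$, let $n=\lfloor\frac13\log_2T\rfloor$ and $L=1$. For $\mathcal F_2$, let $n=\lfloor\sqrt T\rfloor$ and $L=2^{n+3}$. For large $T$, both choices satisfy $n\ge16$, $\gamma\le\kappa$ and $L\ge2\gamma/\ell$.

Put $u=2\sqrt{C_1/T}$. For large $T$ we have $u<\gamma$, and (8) gives

$$H(u)+u^{-2}\le\frac{3T}{4C_1}+\frac{n+2}{\kappa^2}\le\frac T{C_1}.$$

Theorem 2 then gives $\mathcal R_T^*(\Psi)\le18\sqrt{C_1/T}$ for every member of either family.

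**Lower bound.** The members of a family agree on $[0,1/2]$, and are within $\gamma$ of $\mu_*$ on $(1/2,1]$. Consider the reference experiment that agrees with them on $[0,1/2]$ and has response probability $\mu_*$ on $(1/2,1]$. Under each member, the law of the run has relative entropy at most $\beta T\gamma^2/v=\frac14\log n$ with respect to the reference law.

The sets $W(\gamma/2)=\frac12+[\frac54\ell,\frac74\ell]$ are disjoint for different $\ell$. So an output with regret at most $\gamma/2$ identifies $\ell$. By Fano's inequality, under the uniform prior this has probability at most $\frac14+\frac{\log2}{\log n}\le\frac12$. Some member therefore has expected regret at least $\gamma/4$.

For large $T$, we have $\log n\ge\frac14\log\log T$ for $\mathcal F_1$ and $\log n\ge\frac14\log T$ for $\mathcal F_2$. This gives the two stated bounds. ∎

### Proof of Proposition 2

**Condition (a).** For $0<\varepsilon\le\kappa/2$, let

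$$\Psi(\tfrac12+x)=\mu_*+\operatorname{sign}(x)\min\{\nu|x/2|^\alpha,\,2\varepsilon\}.$$

Every $\Psi\circ\phi$ with $\phi\in\Phi$ satisfies Assumption 1 with $(\nu,2^{-\alpha})$. So it suffices to bound $\mathcal R_T^*(\Psi)$ from below. We have $w(\varepsilon)\le4(\varepsilon/\nu)^{1/\alpha}$, and $\omega(r)\le2\varepsilon$ for $r\le1/2$. With $\varepsilon^2=v\log T/(5000\alpha T)$, as $T\to\infty$,

$$H(\varepsilon)\ge\frac1{4\varepsilon^2}\log\frac1{2w(\varepsilon)}\ge(625-o(1))\frac Tv.$$

For large $T$, this gives $\varepsilon_\Psi(540T/v)\ge\varepsilon>T^{-1/2}$. Theorem 2 then yields $\mathcal R_T^*(\Psi)\ge\varepsilon/4$.

**Unrestricted $\rho$.** In the same construction, take $\nu=1$ and $\varepsilon=\kappa/2>T^{-1/2}$. As $\alpha\to0$ with $T$ fixed, $H(\varepsilon)\ge D(\varepsilon)\to\infty$. Theorem 2 gives $\mathcal R_T^*(\Psi)\ge\kappa/8$ for small enough $\alpha$.

**Condition (b).** We check that the members of $\mathcal F_1$ satisfy it. Let $h(r)=\omega(r)/r$. These functions are $1$-Lipschitz and have $d\ge1/4$, so $h\le4$ on $(0,1]$.

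The function $h$ is constant on $(0,\ell/2]$, and decreases by a factor of $3$ on $[\ell/2,3\ell/2]$. Beyond that, as long as $\omega(r)<\kappa$, it equals $1-(3\ell/2-\gamma)/r$, which is increasing. Once $\omega(r)\ge\kappa$, we have $h(r)\ge\kappa$. Hence $h(r)\le(4/\kappa)h(R)$ for all $r\le R\le1$. Theorem 3 with $\beta=1$ gives the bound.

**Condition (c).** Let $\Psi_\pm(s)=\mu_*+\kappa(s-\frac12)\pm\varepsilon$, with $\varepsilon=\sqrt{\kappa/(64T)}\le\kappa/4$. For both functions $w$ is concave, so (c) holds with $A=2$.

Their values lie in $[\kappa/4,1-\kappa/4]$. The two laws of the run therefore have relative entropy at most $32T\varepsilon^2/\kappa=1/2$, and total variation distance at most $1/2$. At any point, the two regrets sum to at least $2\varepsilon$. So the two expected regrets sum to at least $\varepsilon$, and one of them is at least $\varepsilon/2$. ∎
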